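# The largest entanglement capacity of fermionic Gaussian states across random cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a large system is cut in half, Haar-random fermionic Gaussian states have an entanglement capacity of $\pi^2/8-1\approx0.2337$ per subsystem mode. We determine how far this value can be raised. We bound the capacity of every pure Gaussian state, averaged over cuts, in terms of its mode occupations. We then construct randomly rotated BCS states that asymptotically attain the bound on all cuts of a given size at once. At every fixed subsystem fraction the resulting maximum lies strictly above the Haar value. For equal halves it is $\mathbf E(d_*)-1\approx0.3373$, where $\mathbf E$ is a complete elliptic integral and $d_*$ solves an explicit equation. The same constant is the asymptotically optimal bound on the half-system capacity of a number-conserving quadratic Hamiltonian, averaged over all its Fock eigenstates. Asymptotic maximizers share a single limiting entanglement spectrum, which has a gap.

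*Keywords*: entanglement capacity, fermionic Gaussian states, BCS states, determinant inequalities, random matrix theory

## 1. Introduction

The capacity of entanglement is the variance of the modular Hamiltonian, whose mean is the entanglement entropy [1, 2]. It stays bounded for generic pure states [3, 4] but is extensive for generic fermionic Gaussian states. Bhattacharjee, Nandy and Pathak [5] found the coefficient $\pi^2/8-1$ for equal halves and proposed it as a signature of integrability. Building on [6], Huang and Wei [7] obtained the exact average for all subsystem sizes, with and without a particle number constraint. They showed that both ensembles give $\pi^2/8-1$ when the two subsystems grow with a fixed size difference. The capacity has since been used to bound the nonlocal magic of fermions [8, 9].

The agreement of the two ensembles raises the question of whether $\pi^2/8-1$ is a limit imposed by Gaussianity itself. For one prescribed cut the answer is trivially no, because entangled pairs can be placed across that cut. Extremal entropies in this setting are studied in [10]. The averages in [7], however, do not single out a cut, so the fair comparison is with the capacity of a state averaged over all cuts. Products of pairs then fall below the Haar value. Bounds on average entropies of free-fermion eigenstates were derived from low moments in [11], but we know of no corresponding sharp result for the capacity.

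In this work we solve the extremal problem for pure Gaussian states, to leading order in the number of modes and at every fixed subsystem fraction. Haar-random states are never optimal. For equal halves, the optimal states have about 44% more capacity.

The upper bound comes from an inequality for the principal minors of a matrix and of its inverse. Summing minors over all subsets and applying Jensen's inequality is a device used by Chen, Goldsmith and Eldar [12]. Extremal properties of the Jacobi law for random submatrices are studied in [13, 14]. Our additional step is to rescale the matrix and its inverse together, which makes the bound sensitive to the mode occupations. This matters because the capacity is not monotone in the strength of entanglement. The extremal ensemble is a fermionic counterpart of the equally squeezed, randomly interfered bosonic states of [15].

Section 2 sets up the problem and states the results, and section 3 proves them. Two integral identities are derived in appendix A. The case of equal halves is evaluated in appendix B.

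## 2. Problem formulation and main results

### 2.1. Problem formulation

For a pure Gaussian state of $N$ fermionic modes, let $G_{ij}=\langle\hat a_i^\dagger\hat a_j\rangle$ and $F_{ij}=\langle\hat a_i\hat a_j\rangle$. In the complex basis, the covariance matrix is [16]
$$
\Gamma=\begin{pmatrix}I-2G^T&2F\\2F^\dagger&2G-I\end{pmatrix},\qquad \Gamma^\dagger=\Gamma,\quad\Gamma^2=I. \tag{1}
$$
Mode $i$ corresponds to the indices $i$ and $N+i$. For a set $A$ of modes, the principal submatrix $\Gamma_A$ has eigenvalues $\pm x_1,\dots,\pm x_{|A|}$ with $x_j\in[0,1]$. The capacity and the entropy of these modes are $C_A=\sum_ju(x_j)$ and $S_A=\sum_js(x_j)$, where
$$
u(x)=\frac{1-x^2}{4}\ln^2\frac{1+x}{1-x},\qquad s(x)=h\!\left(\frac{1+x}{2}\right), \tag{2}
$$
and $h(p)=-p\ln p-(1-p)\ln(1-p)$. The function $u$ vanishes at $0$ and $1$ and has a single maximum $u_{\max}\approx0.4392$ in between.

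Since $F_{ii}=0$, the $2\times2$ block of mode $i$ is diagonal, with entries $\pm(1-2G_{ii})$. We measure the mixedness of single modes by
$$
\tau_i=4G_{ii}(1-G_{ii}),\qquad \tau=\frac1N\sum_{i=1}^N\tau_i. \tag{3}
$$

**– Random cuts**

An overline, as in $\overline C$, denotes the average over all sets $A$ of $m\le N/2$ modes. The symbol $\mathbb E_f$ denotes the average over a random set that contains each mode independently with probability $f$. For a permutation-invariant ensemble, such as the two in [7], the mean capacity of a fixed cut equals the ensemble mean of $\overline C$. Unless stated otherwise, limits refer to the regime
$$
N\to\infty\ \text{through even values},\qquad m/N\to f\in(0,1/2]. \tag{4}
$$

Define the probability density
$$
\rho_f(y)=\frac{\sqrt{4f(1-f)-y^2}}{2\pi f(1-y^2)},\qquad y^2\le4f(1-f), \tag{5}
$$
and the functions
$$
c_f(\tau)=\int u\big(\sqrt{1-\tau+\tau y^2}\big)\rho_f(y)\,dy,\qquad 
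s_f(\tau)=\int s\big(\sqrt{1-\tau+\tau y^2}\big)\rho_f(y)\,dy. \tag{6}
$$
Both are jointly continuous on $(0,1/2]\times[0,1]$. The Haar value of the capacity per subsystem mode is $c_f(1)$, and $c_{1/2}(1)=\pi^2/8-1$ [5, 7].

**– States without particle number constraint**

For $\tau\in[0,1]$, choose $\theta\in[0,\pi/4]$ with $\sin^22\theta=\tau$. Consider
$$
\hat U\prod_{k=1}^{N/2}\left(\cos\theta+\sin\theta\,\hat a_{2k-1}^\dagger\hat a_{2k}^\dagger\right)|0\rangle, \tag{7}
$$
where $\hat U$ is the change of single-particle basis given by a Haar-distributed $U\in\mathrm U(N)$.

**– States with particle number constraint**

For $\tau\in[0,1]$ and $d=\sqrt{1-\tau}$, consider the Slater determinant of $N/2$ particles with
$$
I-2G=\begin{pmatrix}dI&\sqrt\tau\,V\\ \sqrt\tau\,V^\dagger&-dI\end{pmatrix}, \tag{8}
$$
where $V\in\mathrm U(N/2)$ is Haar distributed. In both families, $\tau_i=\tau$ for every $i$.

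### 2.2. Main results

The first result holds at every finite size.

**Proposition 1.** *For every pure Gaussian state and every $f\in(0,1/2]$,*
$$
fNc_f(\tau)-\mathbb E_f[C]\ \ge\ 2\big(fNs_f(\tau)-\mathbb E_f[S]\big)\ \ge\ 0. \tag{9}
$$
*For $f=1/2$ one also has*
$$
\mathbb E_{1/2}[C]\le\frac12\sum_{i=1}^Nc_{1/2}(\tau_i). \tag{10}
$$
*For cuts of a fixed size $1\le m\le N/2$,*
$$
\overline C\le m\,c_{m/N}(\tau)+\tfrac12\sqrt N. \tag{11}
$$

The second result shows that the bound is asymptotically sharp for all values of $f$ and $\tau$.

**Proposition 2.** *Fix $\tau\in[0,1]$. In the regime (4), the following hold.*

*(i) The states (7) satisfy, in probability,*
$$
\max_{|A|=m}\left|\frac{C_A}m-c_f(\tau)\right|\to0,\qquad \max_{|A|=m}\left|\frac{S_A}m-s_f(\tau)\right|\to0.
$$

*(ii) For the states (8), the means of $\overline C/m$ and $\overline S/m$ over $V$ converge to $c_f(\tau)$ and $s_f(\tau)$.*

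Optimizing over $\tau$ solves the extremal problem. Below, $\mathbf K$ and $\mathbf E$ are the complete elliptic integrals as functions of the modulus.

**Corollary 1.** *The function $c_f$ is strictly concave and has its maximum $c_f^*$ at a point $\tau_f^*\in(0,1)$. In particular, $c_f^*>c_f(1)$. In the regime (4), with maxima taken over all pure Gaussian states,*
$$
\lim\frac1m\max\overline C=\lim\frac1m\max\min_{|A|=m}C_A=c_f^*. \tag{12}
$$
*The first limit is unchanged if the states are required to have exactly $N/2$ particles. For equal halves,*
$$
c_{1/2}^*=\mathbf E(d_*)-1\approx0.3373, \tag{13}
$$
*where $d_*=(1-\tau_{1/2}^*)^{1/2}\approx0.7255$ is the unique solution in $(0,1)$ of*
$$
\int_0^{d_*}\frac{\mathbf K(k)-\mathbf E(k)}{k(1-k^2)}\,dk=\frac\pi2-\frac{\pi^2}8. \tag{14}
$$

Table 1 places this constant among the other natural values.

| States and cut | Limiting capacity per subsystem mode |
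|---|---|
| Best product of pairs, random cut | $u_{\max}/2\approx0.2196$ |
| Both Haar ensembles of [7] | $\pi^2/8-1\approx0.2337$ |
| Best Gaussian state, random or worst cut | $\mathbf E(d_*)-1\approx0.3373$ |
| Best Gaussian state, one prescribed cut | $u_{\max}\approx0.4392$ |

*Table 1. Capacity for equal halves.*

**Remark 1.** No positive lower bound in terms of $\tau$ exists. A product of maximally entangled pairs and empty modes approximates any value of $\tau$ and has zero capacity on every cut.

The constant (13) also governs eigenstate averages of the kind considered in [5], where the cut is fixed.

**Corollary 2.** *Let $\hat H=\sum_k\epsilon_k\hat b_k^\dagger\hat b_k$ be a number-conserving quadratic Hamiltonian, with $\hat b_k=\sum_iU_{ik}\hat a_i$ and $U$ unitary. Fix a subsystem $A$ and put $w_k=\sum_{i\in A}|U_{ik}|^2$. The average of $C_A$ over the $2^N$ Fock eigenstates of $\hat H$ is at most*
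$$
\frac12\sum_{k=1}^Nc_{1/2}\big(4w_k(1-w_k)\big)\le\frac N2\,c_{1/2}^*. \tag{15}
$$
*For $|A|=N/2$, there are such Hamiltonians whose average is $(c_{1/2}^*-o(1))N/2$.*

**Remark 2.** Number conservation is needed in corollary 2, although not in proposition 1. In a two-mode Hamiltonian with both hopping and pairing, the mixing angles of the two parity sectors can be tuned independently. All four eigenstates can therefore have capacity $u_{\max}$. A direct sum of such Hamiltonians across the cut gives $u_{\max}$ per subsystem mode.

Every asymptotic maximizer has the same single-mode mixedness and entanglement spectrum as the examples.

**Proposition 3.** *Suppose that a sequence of pure Gaussian states satisfies $\overline C/m\to c_f^*$ in the regime (4). Then*
$$
\frac1N\sum_{i=1}^N(\tau_i-\tau_f^*)^2\to0.
$$
*Moreover, the empirical distribution of $x_1,\dots,x_m$, averaged over cuts, converges weakly to the law of $(1-\tau_f^*+\tau_f^*y^2)^{1/2}$, where $y$ has density $\rho_f$.*

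The limiting spectrum thus avoids the interval $[0,\sqrt{1-\tau_f^*})$. For equal halves, all but $o(N)$ modes have occupation close to $0.137$ or $0.863$. The entropy per subsystem mode tends to about $0.220$, compared with the Haar value $2\ln2-1\approx0.386$.

Finally, the examples remain optimal when the entropy is prescribed and is not too small.

**Corollary 3.** *Let $\tau_f^\circ<\tau_f^*$ be the maximizer of $c_f-2s_f$, and let $t\in[\tau_f^\circ,1]$. If a sequence of pure Gaussian states satisfies $\overline S/m\to s_f(t)$ in the regime (4), then*
$$
\limsup\overline C/m\le c_f(t).
$$
*The states (7) with $\tau=t$ attain this bound.*

For equal halves, corollary 3 covers all entropies per subsystem mode from $0.063$ up to $2\ln2-1$.

## 3. Computation of maximal capacity

We prove proposition 1 in section 3.1 and proposition 2 in section 3.2. Corollaries 1 and 2 follow in section 3.3, and the remaining statements in section 3.4.

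### 3.1. Upper bound

#### 3.1.1. Reduction to determinants

For $z>1$, put
$$
\lambda(z)=\frac1{z^2-1},\qquad \omega(z)=z\ln\frac{z+1}{z-1}-1=1+\sum_{j\ge1}\frac{2}{(2j+1)z^{2j}}>1. \tag{16}
$$

**Lemma 1.** *For $x\in[0,1]$ and $t=1-x^2$,*
$$
u(x)=-\frac{\pi^2}4t+\int_1^\infty\omega(z)\ln\big(1+\lambda(z)t\big)\,dz,\qquad 
s(x)=\frac12\int_1^\infty\ln\big(1+\lambda(z)t\big)\,dz. \tag{17}
$$

The corresponding logarithmic integral of $\rho_f$ has a variational form.

**Lemma 2.** *For $\mu\ge0$, let $\Lambda_f(\mu)=f\int\ln\big(1+\mu(1-y^2)\big)\rho_f(y)\,dy$. Then*
$$
\Lambda_f(\mu)=\min_{v>0}\Big[\ln\big(1+2v\sqrt{1+\mu}+v^2\big)-2f\ln v\Big]-2h(f). \tag{18}
$$
*The minimizer is unique, depends continuously on $(f,\mu)$, and equals $1$ when $f=1/2$.*

Both lemmas are proved in appendix A. They lead us to study
$$
L_A(\lambda)=\sum_j\ln\big(1+\lambda(1-x_j^2)\big),\qquad\lambda>0.
$$

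The linear term in (17) can be averaged exactly. Since $\Gamma^2=I$, the sum $\sum_j(1-x_j^2)$ is half the squared Hilbert–Schmidt norm of the block of $\Gamma$ with rows in $A$ and columns outside $A$. Each of the two rows of mode $i$ has squared norm $\tau_i$ outside its own block. Hence
$$
\mathbb E_f\sum_j(1-x_j^2)=f(1-f)N\tau=fN\int\tau(1-y^2)\rho_f(y)\,dy. \tag{19}
$$

Define
$$
\Delta(\lambda)=N\Lambda_f(\lambda\tau)-\mathbb E_f[L(\lambda)].
$$
By (19), the linear terms cancel when we compare $\mathbb E_f[C]$ with (6). Lemma 1 then gives
$$
fNc_f(\tau)-\mathbb E_f[C]=\int_1^\infty\omega(z)\Delta(\lambda(z))\,dz,\qquad 
fNs_f(\tau)-\mathbb E_f[S]=\frac12\int_1^\infty\Delta(\lambda(z))\,dz. \tag{20}
$$
As $\omega>1$, the inequalities (9) will follow once we show that $\Delta\ge0$.

#### 3.1.2. An inequality for random principal minors

**Lemma 3.** *Let $B$ be a positive definite $n\times n$ matrix. Put*
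$$
\kappa_i=\sqrt{B_{ii}(B^{-1})_{ii}},\qquad D(R)=\ln\det B_R+\ln\det(B^{-1})_R.
$$
*If $R$ contains each index independently with probability $f$, then for every $v>0$,*
$$
\mathbb E[D(R)]\le\sum_{i=1}^n\ln(1+2\kappa_iv+v^2)-2n\big(f\ln v+h(f)\big). \tag{21}
$$

*Proof.* Let $X$ be the positive diagonal matrix with $X_{ii}^4=(B^{-1})_{ii}/B_{ii}$, and set $M=XBX$. Replacing $B$ by $M$ leaves $D(R)$ unchanged, and
$$
M_{ii}=(M^{-1})_{ii}=\kappa_i.
$$
Write $P(R)$ for the probability of $R$. The expansion in principal minors reads
$$
\det(I+vM)=\sum_Rv^{|R|}\det M_R=\mathbb E\left[\frac{v^{|R|}\det M_R}{P(R)}\right].
$$
Since $-\mathbb E[\ln P(R)]=nh(f)$, Jensen's inequality gives
$$
\mathbb E[\ln\det M_R]\le\ln\det(I+vM)-n\big(f\ln v+h(f)\big).
$$
Add the same inequality for $M^{-1}$. The product
$$
(I+vM)(I+vM^{-1})=(1+v^2)I+v(M+M^{-1})
$$
is positive definite, with diagonal entries $1+2\kappa_iv+v^2$. By Hadamard's inequality, its determinant is at most the product of these entries. ∎

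We apply the lemma with $n=2N$ and
$$
B=\sqrt{1+\lambda}\,I+\sqrt\lambda\,\Gamma,\qquad B^{-1}=\sqrt{1+\lambda}\,I-\sqrt\lambda\,\Gamma.
$$
Both indices of mode $i$ have $\kappa=\sqrt{1+\lambda\tau_i}$. If $R$ consists of the indices of the modes in $A$, then $D(R)=2L_A(\lambda)$.

A random cut selects the indices $i$ and $i'=N+i$ together, whereas lemma 3 selects them independently. Fix the selected set $R$ of all other indices. Changing from joint to independent selection of $i$ and $i'$ changes the mean of $D$ by
$$
f(1-f)\big[D(R\cup\{i\})+D(R\cup\{i'\})-D(R\cup\{i,i'\})-D(R)\big].
$$
This is nonnegative, because the logarithm of a principal minor of a positive definite matrix is a submodular function of the index set (Koteljanskii's inequality [17, section 7.8]). Making the change one mode at a time and applying (21), we obtain
$$
\mathbb E_f[L(\lambda)]\le\sum_{i=1}^Ng(\tau_i)-2N\big(f\ln v+h(f)\big),\qquad g(t)=\ln\big(1+2v\sqrt{1+\lambda t}+v^2\big). \tag{22}
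$$

Take $v$ to be the minimizer in (18) for $\mu=\lambda\tau$. The function $g$ is strictly concave, so
$$
\Delta(\lambda)\ge Ng(\tau)-\sum_{i=1}^Ng(\tau_i)\ge0. \tag{23}
$$
This proves (9).

For $f=1/2$ the minimizer is $v=1$ for every $\mu$, so (22) reads $\mathbb E_{1/2}[L(\lambda)]\le\sum_i\Lambda_{1/2}(\lambda\tau_i)$. Integrating against $\omega$ and using (17) and (19) proves (10).

#### 3.1.3. Cuts of fixed size

Let $\phi$ be an even, absolutely continuous function on $[-1,1]$ with $\phi(1)=0$ and total variation $\|\phi'\|_1$. Put
$$
X_A=\sum_j\phi(x_j)=\tfrac12\operatorname{tr}\phi(\Gamma_A).
$$
By interlacing, adding one index to a principal submatrix raises its eigenvalue counting function by $0$ or $1$ at each point. Since $\int_{-1}^1\phi'=0$, integration by parts shows that the trace changes by at most $\|\phi'\|_1/2$. Adding one mode therefore changes $X_A$ by at most $\|\phi'\|_1/2$.

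Order the modes uniformly at random, and compare the first $m$ modes with the first $K$, where $K$ is an independent binomial variable with parameters $N$ and $m/N$. As $\mathbb E|K-m|\le\sqrt N/2$,
$$
\big|\overline X-\mathbb E_{m/N}[X]\big|\le\tfrac14\|\phi'\|_1\sqrt N. \tag{24}
$$
For $\phi=u$ we have $\|\phi'\|_1=4u_{\max}<2$. This gives (11) and completes the proof of proposition 1. The estimate (24) applies to $S$ and $L(\lambda)$ as well.

### 3.2. Extremal states

We will use the fact that the constant function and the functions $t\mapsto\ln(1+\lambda t)$, $\lambda>0$, span a dense subspace of the continuous functions on $[0,1]$. Indeed, expansion in small $\lambda$ shows that a signed measure annihilating all of them has vanishing moments.

#### 3.2.1. Without particle number constraint

The state (7) has $G=\sin^2\theta\,I$ and $2F=\sqrt\tau\,W$, where $W=UW_0U^T$ and $W_0$ is a fixed antisymmetric unitary matrix. With $d=\cos2\theta$,
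$$
\Gamma_A=\begin{pmatrix}dI&\sqrt\tau\,W_A\\ \sqrt\tau\,W_A^\dagger&-dI\end{pmatrix}.
$$
The off-diagonal blocks cancel in $\Gamma_A^2$. Thus
$$
x_j^2=1-\tau+\tau y_j^2, \tag{25}
$$
where $y_1,\dots,y_m$ are the singular values of $W_A$. For one fixed $A$, their limiting law is familiar from chaotic scattering [18]. We give a proof that is uniform in $A$.

Fix $\lambda>0$, put $\kappa=\sqrt{1+\lambda}$, and let
$$
Y_A=\frac12\sum_j\ln\big(1+\lambda(1-y_j^2)\big).
$$

*Exponential moment.* The nonzero singular values of an antisymmetric matrix occur in pairs, and
$$
\det(I+\zeta W_AW_A^\dagger)^{1/2}=\sum_{R\subseteq A,\ |R|\text{ even}}\zeta^{|R|/2}\,|\mathrm{Pf}\,W_R|^2,\qquad\zeta>-1. \tag{26}
$$
For $\zeta>0$, the two sides are the squared norm of $\exp\big(\frac{\sqrt\zeta}2\sum_{i,j\in A}W_{ij}\hat a_i^\dagger\hat a_j^\dagger\big)|0\rangle$, computed in its canonical basis and in the occupation basis. Both sides are polynomials in $\zeta$, so the identity extends to $\zeta>-1$.

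Use (26) with $\zeta=-\lambda/\kappa^2$ and sum over all $A$. Then use it again for the full unitary matrix $W$. This gives
$$
\sum_Av^{|A|}e^{Y_A}=\sum_R(-\lambda v^2)^{|R|/2}(1+\kappa v)^{N-|R|}|\mathrm{Pf}\,W_R|^2=(1+2\kappa v+v^2)^{N/2}. \tag{27}
$$
The law of $Y_A$ depends only on $|A|$. For $|A|=m$, the quantity $\binom Nm\mathbb E_U[e^{Y_A}]$ is therefore the coefficient of $v^m$ on the right of (27).

That polynomial has only negative real roots. Its terms at a given $v>0$, divided by their sum, form the distribution of a sum of $N$ independent Bernoulli variables. If $v$ is the minimizer in (18) for $f=m/N$ and $\mu=\lambda$, this distribution has mean $m$. An integer mean of such a sum is also its mode [19], so the probability of $m$ lies between $1/(N+1)$ and $1$. Since $\ln\binom Nm=Nh(m/N)+O(\ln N)$, lemma 2 yields
$$
\ln\mathbb E_U[e^{Y_A}]=\frac N2\Lambda_{m/N}(\lambda)+O(\ln N). \tag{28}
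$$

*Concentration.* In the Hilbert–Schmidt norm, the map $U\mapsto W_A$ is 2-Lipschitz, and the vector of singular values is a 1-Lipschitz function of $W_A$. Hence $Y_A$ is $2\lambda\sqrt N$-Lipschitz in $U$. An $\ell$-Lipschitz function on $\mathrm U(N)$ exceeds its mean by $r$ with probability at most $e^{-Nr^2/(12\ell^2)}$ [20, corollary 17]. Consequently,
$$
\mathbb P\big(|Y_A-\mathbb E_UY_A|\ge r\big)\le2e^{-r^2/(48\lambda^2)}. \tag{29}
$$
It follows that $\ln\mathbb E_U[e^{Y_A}]=\mathbb E_UY_A+O(1)$.

Take $r=\varepsilon N$ in (29) and apply a union bound over the at most $2^N$ sets $A$. With (28), this gives
$$
\max_{|A|=m}\left|\frac1m\sum_j\ln\big(1+\lambda(1-y_j^2)\big)-\int\ln\big(1+\lambda(1-y^2)\big)\rho_f(y)\,dy\right|\to0
$$
in probability. By density, the same holds for every continuous function of $1-y^2$. Together with (25), this proves proposition 2(i).

#### 3.2.2. With particle number constraint

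For the state (8), let $A$ contain $m_1$ modes from the first block and $m_2$ from the second. Let $V_A$ be the corresponding $m_1\times m_2$ submatrix of $V$. The $x_j^2$ are the eigenvalues of
$$
(I-2G_A)^2=(1-\tau)I+\tau\begin{pmatrix}V_AV_A^\dagger&0\\0&V_A^\dagger V_A\end{pmatrix}.
$$
For a uniformly random $A$, both $2m_1/N$ and $2m_2/N$ tend to $f$ in probability.

If the fractions of rows and of columns retained from a Haar unitary both tend to $f\le1/2$, the mean empirical distribution of the singular values converges weakly to the law of $|y|$ under $\rho_f$ [21, 22]. The additional $|m_1-m_2|$ zero eigenvalues are negligible. As $u$ and $s$ are bounded and continuous, proposition 2(ii) follows.

### 3.3. Optimal constant

Write $\tilde u(t)=u(\sqrt{1-t})$ and $\tilde s(t)=s(\sqrt{1-t})$. By (17) and $\omega>1$, the functions $\tilde u$ and $\tilde u-2\tilde s$ are strictly concave, and $\tilde s$ is strictly increasing. The same is then true of $c_f$, $c_f-2s_f$ and $s_f$, respectively. Also, $c_f(0)=0<c_f(1)$.

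To locate the maximum, we show that $c_f'(1)<0$. Put $\beta_k=\sum_{j=1}^k(2j-1)^{-1}$. Then
$$
p(y):=\tilde u'(1-y^2)=\operatorname{artanh}^2y-\frac{\operatorname{artanh}y}{y}=-1+\sum_{k\ge1}\left(\frac{\beta_k}k-\frac1{2k+1}\right)y^{2k}. \tag{30}
$$
All coefficients in the sum are positive, so $p$ increases with $|y|$. With $r=2\sqrt{f(1-f)}\le1$,
$$
c_f'(1)=\frac{2(1-f)}\pi\int_{-1}^1\sqrt{1-y^2}\,p(ry)\,dy\le2(1-f)\,c_{1/2}'(1).
$$
Appendix B shows that $c_{1/2}'(1)=\pi^2/8-\pi/2<0$. Hence $0<\tau_f^*<1$.

The upper bounds in (12) follow from (11) and $\min_AC_A\le\overline C$. The lower bounds follow from proposition 2(i) with $\tau=\tau_f^*$, and the statement for $N/2$ particles follows from proposition 2(ii). Equations (13) and (14) are derived in appendix B. This proves corollary 1.

For corollary 2, let $\mathcal O$ be the set of occupied eigenmodes. The corresponding eigenstate has $G_A=U_{A,\mathcal O}U_{A,\mathcal O}^\dagger$. This matrix has the same nonzero eigenvalues as
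$$
U_{A,\mathcal O}^\dagger U_{A,\mathcal O}=Q_{\mathcal O},\qquad Q=U^\dagger P_AU,
$$
where $P_A$ is the coordinate projection onto $A$. Zero eigenvalues contribute no capacity.

The projection $Q$ is the matrix $G$ of a Slater determinant with occupations $w_k$. A uniformly random eigenstate contains each eigenmode independently with probability $1/2$. The eigenstate average is therefore $\mathbb E_{1/2}[C]$ for this Slater determinant, and (10) gives (15).

When $|A|=N/2$, every projection of rank $N/2$ arises as $Q$. Choosing the projection (8) with $\tau=\tau_{1/2}^*$ and a suitable $V$ gives sharpness, by proposition 2(ii) and (24).

### 3.4. Structure of the maximizers

To prove proposition 3, apply section 3.1 with selection probability $m/N$, and write $\Delta_N$ for the resulting function $\Delta$. By (20) and (24),
$$
c_{m/N}(\tau)-\frac{\overline C}m=\frac1m\int_1^\infty\omega(z)\Delta_N(\lambda(z))\,dz+o(1).
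$$
The integral is nonnegative, and $\overline C/m\to c_f^*$. Since $c_f$ has a unique maximizer, we conclude that
$$
\tau\to\tau_f^*,\qquad \frac1N\int_1^\infty\Delta_N(\lambda(z))\,dz\to0. \tag{31}
$$

Pass to any subsequence along which the cut-averaged empirical distribution of the $1-x_j^2$ converges to a measure $\nu$, and the empirical distribution of the $\tau_i$ converges to a measure $\sigma$. By (24), for each $\lambda>0$,
$$
\frac{\Delta_N(\lambda)}N\to\Lambda_f(\lambda\tau_f^*)-f\int\ln(1+\lambda t)\,d\nu(t).
$$
The limit is nonnegative and continuous in $\lambda$. By (31) and Fatou's lemma, it vanishes identically. The density statement in section 3.2 now identifies $\nu$ as the law of $\tau_f^*(1-y^2)$.

Taking the limit in (23) at $\lambda=1$ gives $\int g\,d\sigma=g(\tau_f^*)$ for a strictly concave function $g$. Since $\sigma$ has mean $\tau_f^*$, it is the point mass there. All subsequential limits agree, which proves proposition 3.

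For corollary 3, first note that $(c_f-2s_f)'(\tau_f^*)=-2s_f'(\tau_f^*)<0$, so $\tau_f^\circ<\tau_f^*$. Pass to any subsequence along which $\tau\to t'$. The second inequality in (9), together with (24), gives $s_f(t)\le s_f(t')$ and hence $t'\ge t$. The first inequality gives
$$
\limsup\frac{\overline C}m\le c_f(t')-2s_f(t')+2s_f(t)\le c_f(t),
$$
because $c_f-2s_f$ decreases on $[\tau_f^\circ,1]$. Attainment is proposition 2(i).

## 4. Conclusion

We have determined, to leading order, the largest capacity that a pure fermionic Gaussian state can have across a random cut. For equal halves, the value $\pi^2/8-1$ of [5, 7] can be raised to $\mathbf E(d_*)-1$ and no further. The gain comes from a gap in the single-particle entanglement spectrum, which removes the nearly maximally mixed modes that carry entropy but little capacity.

Two questions remain open. We have not found the optimum at a prescribed filling other than one half, where our upper bound applies but is not claimed to be sharp. We have also not found the optimum at prescribed entropies below the range of corollary 3.

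## Appendix A. Integral identities

*Proof of lemma 1.* Both sides of each identity vanish at $x=1$, and
$$
\ln\big(1+\lambda(z)t\big)=\ln(1-x^2/z^2)-\ln(1-1/z^2).
$$
It therefore suffices to compare the coefficients of $x^{2k}$ for $k\ge1$. For the entropy, both coefficients are $-1/(2k(2k-1))$.

For the capacity, $u(x)=(1-x^2)\sum_{k\ge1}\beta_kx^{2k}/k$. Its coefficients are $1$ for $k=1$ and $\beta_k/k-\beta_{k-1}/(k-1)$ for $k\ge2$. On the other hand,
$$
\int_1^\infty\frac{\omega(z)}{z^{2k}}\,dz=\sum_{j\ge0}\frac2{(2j+1)(2j+2k-1)}-\frac1{2k-1}.
$$
The series equals $\pi^2/4$ for $k=1$ and telescopes to $\beta_{k-1}/(k-1)$ for $k\ge2$. The right side of (17) thus has coefficient $\pi^2/4-(\pi^2/4-1)=1$ for $k=1$. For $k\ge2$ its coefficient is
$$
\frac1{k(2k-1)}-\frac{\beta_{k-1}}{k(k-1)}=\frac{\beta_k}k-\frac{\beta_{k-1}}{k-1}.\qquad∎
$$

*Proof of lemma 2.* Put $\delta=1-2f$, $\kappa=\sqrt{1+\mu}$ and $v=e^{-q}$. The bracket in (18) becomes $\ln(2Z)-\delta q$, where $Z=\kappa+\cosh q$. It is strictly convex in $q$ and tends to infinity at both ends. Its unique minimizer satisfies $\sinh q=\delta Z$, and is $q=0$ when $\delta=0$. Continuity follows from the implicit function theorem.

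At the minimizer, $(Z-\kappa)^2-\delta^2Z^2=1$ and $Z\ge\kappa+1$. These relations give $\mu/Z=\kappa-\sqrt{1+\delta^2\mu}$. The derivative of the right side of (18) with respect to $\mu$ is therefore
$$
\frac1{2\kappa Z}=\frac1{2\mu}\left(1-\sqrt{\frac{1+\delta^2\mu}{1+\mu}}\right). \tag{A.1}
$$
Now use the semicircle integral
$$
\frac1{2\pi}\int_{-r}^r\frac{\sqrt{r^2-y^2}}{z^2-y^2}\,dy=\frac12\left(1-\sqrt{1-r^2/z^2}\right)
$$
with $r^2=1-\delta^2$ and $z^2=(1+\mu)/\mu$. It shows that $\Lambda_f'(\mu)$ also equals (A.1). Both sides of (18) vanish at $\mu=0$, where the minimizer is $v=f/(1-f)$. ∎

## Appendix B. Evaluation for equal halves

Write $c=c_{1/2}$ and $d=\sqrt{1-\tau}$. By (17) and (A.1),
$$
2\tau s_{1/2}'(\tau)=\int_1^\infty\left(1-\sqrt{\frac{z^2-1}{z^2-d^2}}\right)dz.
$$
Substitute $z=1/\sin\varphi$ and put $\chi=(1-d^2\sin^2\varphi)^{1/2}$. The integrand over $\varphi\in(0,\pi/2)$ becomes
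$$
\chi+\frac{d}{d\varphi}\left(\chi\cot\varphi-\frac1{\sin\varphi}\right).
$$
Hence
$$
2\tau s_{1/2}'(\tau)=\mathbf E(d)-1. \tag{B.1}
$$

Direct differentiation of (2) gives $t\tilde u'(t)=\tilde u(t)-2t\tilde s'(t)$. Averaging over $\rho_{1/2}$ and using (B.1), we obtain
$$
\tau c'(\tau)=c(\tau)-\mathbf E(d)+1. \tag{B.2}
$$
With $c(1)=\pi^2/8-1$, this yields $c'(1)=\pi^2/8-\pi/2$ and
$$
c(\tau)=\tau\left(\frac{\pi^2}8-1+\int_\tau^1\frac{\mathbf E(\sqrt{1-t})-1}{t^2}\,dt\right). \tag{B.3}
$$
Differentiating (B.2) and using $\mathbf E'(k)=(\mathbf E(k)-\mathbf K(k))/k$ gives
$$
c'(\tau)=\frac{\pi^2}8-\frac\pi2+\int_0^d\frac{\mathbf K(k)-\mathbf E(k)}{k(1-k^2)}\,dk.
$$
The condition $c'(\tau)=0$ is thus (14), and (B.2) at that point is (13).

Integrating (B.1) from $s_{1/2}(1)=2\ln2-1$ gives
$$
s_{1/2}(\tau)=\ln\frac4{\sqrt\tau}-1-\mathbf K(d)+\mathbf E(d). \tag{B.4}
$$

The decimals in section 2 are numerical evaluations of these formulas. In particular, (14) is equivalent to
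$$
\sum_{j\ge1}\frac{d_*^{2j}}j\sum_{i=1}^j\frac{i}{2i-1}\binom{2i}{i}^216^{-i}=1-\frac\pi4,
$$
which gives $d_*^2\approx0.52635$ and $c_{1/2}^*\approx0.33726$. The threshold in corollary 3 solves $c(\tau)=2(\mathbf E(d)-1)$, which gives $\tau_{1/2}^\circ\approx0.097$ and $s_{1/2}(\tau_{1/2}^\circ)\approx0.062$.
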